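# Simple Pole Approximation in Continuous Time via Denominator Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the $\mathcal H_2$ and $\mathcal H_\infty$ error bounds of Du and Li for continuous-time simple pole approximation. We keep the numerator of the target transfer matrix and move the roots of its denominator to nearby prescribed poles. The error is then a scalar multiple of the target, so one estimate yields both bounds. The proof applies to any stable, strictly proper, real rational target and any finite set of stable poles closed under conjugation. Its constants are explicit and depend only on the target, provided the distance between the two pole sets counts multiplicities. The original statement omits multiplicities from this distance. We show that, read with the pole set fixed, it holds except when that distance is zero and the target has a repeated pole, in which case it is false.

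## I. Introduction

System level synthesis (SLS) [1] poses controller design as a convex problem over an infinite-dimensional space of closed-loop responses. Simple pole approximation (SPA) makes this problem finite-dimensional by prescribing a set of distinct poles and leaving only the residues free. It is then important to know how well a given response can be approximated with those poles.

Fisher, Hug, and Dörfler [2, Thm. 1] showed that, in discrete time, the error is at most proportional to a distance between the prescribed poles and those of the target. Du and Li [3, Thm. 4] state the continuous-time counterpart, which is the subject of this paper. Both arguments expand the target in partial fractions and estimate each term through nested sums over subsets of poles. The proof sketch in [3] then tracks real and complex poles separately, and invokes a norm comparison from [4] to pass from $\mathcal H_\infty$ to $\mathcal H_2$.

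We avoid these steps by replacing the whole denominator at once and bounding the *relative* error. Substituting nearby distinct poles for a repeated one is the idea of [2], where it is applied term by term. A scalar quotient like ours is estimated for one pole in [5, Lemma 2], and multiplicative error is a standard viewpoint in robust control [6]. Our contribution is the observation that a single such quotient, applied to the entire target, proves the theorem. No result from these works is used in the proof.

We first state the problem (Section II), then prove the bounds and deduce the theorem of [3] (Section III). The Appendix contains a supplementary convergence estimate, which the main proof does not use.

**Notation:** Transfer matrices are written in bold, $j$ is the imaginary unit, and OLHP is the open left half-plane. We write $\frac1s\mathcal{RH}_\infty$ for the real rational transfer matrices that are strictly proper and have all poles in the OLHP. The symbol $\|\cdot\|$ stands for either of the norms

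$$
\|\mathbf F\|_{\mathcal H_2}=\Big(\frac1{2\pi}\int_{\mathbb R}\|\mathbf F(j\omega)\|_F^2\,d\omega\Big)^{1/2},
\qquad
\|\mathbf F\|_{\mathcal H_\infty}=\sup_{\omega\in\mathbb R}\|\mathbf F(j\omega)\|_2 .
$$

The map $\mathbf F^\#(s):=\overline{\mathbf F(\bar s)}$, with entrywise conjugation, preserves both norms. We call $\mathbf F$ real if $\mathbf F^\#=\mathbf F$.

## II. Problem setup

### A. Poles and distances

Consider a nonzero target $\mathbf S\in\frac1s\mathcal{RH}_\infty$. Over the least common denominator of its entries, it reads

$$
\mathbf S(s)=\frac{\mathbf N(s)}{\prod_{i=1}^n(s-q_i)}, \tag{1}
$$

where $\mathbf N$ is a polynomial matrix of degree less than $n$. Let $\mathcal Q$ be the set of poles, and let $m_q$ be the number of times $q$ occurs among $q_1,\dots,q_n$. Let $\delta>0$ be the largest number such that

$$
|\operatorname{Re}q|\ge2\delta,\qquad |q-q'|\ge2\delta
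\qquad\text{for all } q\in\mathcal Q,\ q'\in\mathcal Q\setminus\{q\}. \tag{2}
$$

Let $\mathcal P$ be a finite subset of the OLHP that is closed under conjugation. An approximant is a transfer matrix of the form

$$
\mathbf G(s)=\sum_{p\in\mathcal P}\frac{G_p}{s-p}, \tag{3}
$$

with constant complex matrices $G_p$. In [3], $\mathcal P$ is the *spiral set*, which for even $K$ consists of the points

$$
p=\frac{z-1}{z+1},\qquad z=\sqrt{\frac{k}{K+1}}\;e^{\pm2j\sqrt{\pi k}},\qquad k=1,\dots,\frac K2. \tag{4}
$$

**Pole distances.** Let $d_m(q)$ be the distance from $q$ to its $m$-th nearest point of $\mathcal P$, with $d_m(q)=\infty$ if $|\mathcal P|<m$. Define

$$
D(\mathcal P)=\max_{q\in\mathcal Q}d_1(q),\qquad
\hat D(\mathcal P)=\max_{q\in\mathcal Q}d_{m_q}(q).
$$

The two agree when all poles of $\mathbf S$ are simple. The first is the definition printed in [3], and the second is the definition in [2].

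### B. Problem statement

Theorem 4 of [3] asserts that, for a spiral set with $D(\mathcal P)\le1+\min_{q\in\mathcal Q}|q|$, there are an approximant $\mathbf G$ and constants $c_s,c_s'>0$ with

$$
\|\mathbf G-\mathbf S\|_{\mathcal H_2}\le c_sD(\mathcal P),\qquad
\|\mathbf G-\mathbf S\|_{\mathcal H_\infty}\le c_s'D(\mathcal P). \tag{5}
$$

For repeated poles, this needs a correction. Take $p\in\mathcal P$ and $\mathbf S(s)=(s-p)^{-2}+(s-\bar p)^{-2}$. Then $D(\mathcal P)=0$, so (5) would force $\mathbf G=\mathbf S$, although $\mathbf G$ has no double pole. The sketch in [3] approximates a pole of order $m$ using its $m$ nearest points, so the distance that enters that argument is in fact $\hat D(\mathcal P)$.

We therefore seek (5) with $\hat D(\mathcal P)$ on the right. We also require $\mathbf G$ to be real and the constants to be independent of $\mathcal P$, since it is this independence that makes the bounds informative. Corollary 1 returns to the printed statement.

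## III. Simple pole approximation

### A. Error bound

**Theorem 1.** *Let $\mathbf S\in\frac1s\mathcal{RH}_\infty$ be nonzero, with $n$ and $\delta$ as in (1) and (2). For every finite, conjugation-closed subset $\mathcal P$ of the OLHP, there is a real $\mathbf G$ of the form (3) that satisfies, in both norms,*

$$
\|\mathbf G-\mathbf S\|\le\frac{2n}{\delta}\,\|\mathbf S\|\,\hat D(\mathcal P).
$$

*Proof.* Put $x=n\hat D(\mathcal P)/\delta$. If $x\ge1$, take $\mathbf G=0$.

Otherwise, match the $m_q$ copies of each pole $q$ with its $m_q$ nearest points of $\mathcal P$. This gives $p_1,\dots,p_n\in\mathcal P$ with $|p_i-q_i|\le\hat D(\mathcal P)<\delta$. By (2), the $p_i$ are distinct and $|\operatorname{Re}p_i|>\delta$. Define

$$
\mathbf F(s):=\frac{\mathbf N(s)}{\prod_{i=1}^n(s-p_i)}
=\mathbf S(s)\prod_{i=1}^n\Big(1+\frac{p_i-q_i}{s-p_i}\Big).
$$

Since $\mathbf F$ is strictly proper with simple poles in $\mathcal P$, it has the form (3). On the imaginary axis, $|p_i-q_i|/|s-p_i|\le x/n$. Multiplying out the product gives

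$$
\Big|\prod_{i=1}^n\Big(1+\frac{p_i-q_i}{s-p_i}\Big)-1\Big|
\le\Big(1+\frac xn\Big)^n-1\le e^x-1\le2x .
$$

Hence $\|\mathbf F-\mathbf S\|\le2x\|\mathbf S\|$ in both norms.

Finally, take $\mathbf G=\frac12(\mathbf F+\mathbf F^\#)$. It is real, and it has the form (3) because $\mathcal P$ is closed under conjugation. Since $\mathbf S^\#=\mathbf S$ and $\#$ preserves norms, $\|\mathbf G-\mathbf S\|\le\|\mathbf F-\mathbf S\|$. $\blacksquare$

**Remark:** The approximant is a scalar rational multiple of $\mathbf S$, so it inherits every zero entry of $\mathbf S$. Like the theorem in [3], this is an approximation result, and it makes no claim about the affine SLS constraint.

**Remark:** The dependence on the spacing of the poles can be removed. Apply the construction of $\mathbf F$, which does not use realness, to the principal part $\mathbf S_q$ of $\mathbf S$ at each pole. Summing and then symmetrizing gives the constant $\sum_{q\in\mathcal Q}4m_q\|\mathbf S_q\|/|\operatorname{Re}q|$.

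**Remark:** Replace the imaginary axis by the unit circle, and $|\operatorname{Re}q|$ by $1-|q|$. The same proof then gives the discrete-time result [2, Thm. 1], with constants that no longer depend on a radius enclosing $\mathcal P$.

### B. Application to the spiral set

We now recover [3, Thm. 4]. Its assumption on the size of $D(\mathcal P)$ is not needed.

**Corollary 1.** *Let $\mathbf S\in\frac1s\mathcal{RH}_\infty$ be nonzero, and let $\mathcal P$ be the spiral set (4).*

**Statement 1.** *For every even $K$, some real approximant satisfies (5) with $\hat D(\mathcal P)$ in place of $D(\mathcal P)$, and with*

$$
c_s=\frac{2n}{\delta}\|\mathbf S\|_{\mathcal H_2},\qquad
c_s'=\frac{2n}{\delta}\|\mathbf S\|_{\mathcal H_\infty}.
$$

*If all poles of $\mathbf S$ are simple, (5) holds as printed with these constants.*

**Statement 2.** *For fixed $K$, an approximant and constants satisfying (5) as printed exist if and only if $D(\mathcal P)>0$ or all poles of $\mathbf S$ are simple. Here the constants may depend on $K$.*

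*Proof.* *(Statement 1)* The spiral set lies in the OLHP and is closed under conjugation, so Theorem 1 applies. For simple poles, $\hat D(\mathcal P)=D(\mathcal P)$.

*(Statement 2)* Simple poles are covered by Statement 1. If $D(\mathcal P)>0$, take $\mathbf G=0$ and the constants $\|\mathbf S\|/D(\mathcal P)$. If $D(\mathcal P)=0$, then (5) forces $\mathbf S=\mathbf G$, so all poles of $\mathbf S$ must be simple. $\blacksquare$

## Appendix: Convergence on the spiral set

The radii in (4) stay below $1/\sqrt2$, whereas [2] uses the radii $\sqrt{k/(K/2+1)}$. All the sets (4) therefore lie in one compact subset $E$ of the OLHP, and $D(\mathcal P)$ does not tend to zero if $\mathbf S$ has a pole outside $E$. The approximation error nevertheless tends to zero. This follows from the classical contour formula for approximation with preassigned poles [7]; see [8] for fixed-pole approximation in continuous time.

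**Theorem 2.** *For each nonzero $\mathbf S\in\frac1s\mathcal{RH}_\infty$, there are $c>0$ and $\rho\in(0,1)$ such that, for every even $K$, the spiral set (4) admits a real approximant with $\|\mathbf G-\mathbf S\|\le c\rho^K$ in both norms.*

In particular, even for repeated poles, (5) holds as printed with constants independent of $K$ for all $K$ with $D(\mathcal P)\ge\rho^K$.

*Proof.* The $K$ points in (4) are distinct, because the radii increase with $k$ and the irrationality of $\pi$ gives $2\sqrt{\pi k}\notin\pi\mathbb Z$. Fix a positively oriented circle $\Gamma$ in the OLHP that encloses $\mathcal Q$. For $\operatorname{Re}s=0$, define

$$
b(s)=\prod_{p\in\mathcal P}\frac{s-p}{s+\bar p},\qquad
\mathbf F(s)=\frac1{2\pi j}\oint_\Gamma\frac{1-b(t)/b(s)}{s-t}\,\mathbf S(t)\,dt .
$$

The expression $(1-b(t)/b(s))\prod_p(s-p)$ is a polynomial in $s$ of degree at most $K$ that vanishes at $s=t$. Thus $\mathbf F(s)\prod_p(s-p)$ is a polynomial of degree less than $K$, and $\mathbf F$ has the form (3). Since $\mathbf S$ is strictly proper, Cauchy's formula on the exterior of $\Gamma$ gives

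$$
\mathbf S(s)-\mathbf F(s)=\frac1{2\pi j\,b(s)}\oint_\Gamma\frac{b(t)\,\mathbf S(t)}{s-t}\,dt .
$$

On the imaginary axis, $|b(s)|=1$. For $t\in\Gamma$ and $p\in E$, we have $|t+\bar p|^2-|t-p|^2=4\operatorname{Re}t\operatorname{Re}p>0$. By compactness, $|t-p|/|t+\bar p|\le\rho$ for some $\rho\in(0,1)$ independent of $K$, so $|b(t)|\le\rho^K$ on $\Gamma$. Also, $|s-t|\ge\kappa(1+|s|)$ for some $\kappa>0$ depending only on $\Gamma$. Therefore

$$
\|\mathbf S(j\omega)-\mathbf F(j\omega)\|_F\le\frac{c_0\,\rho^K}{1+|\omega|},
$$

with $c_0$ independent of $K$. This bounds both norms. Take $\mathbf G=\frac12(\mathbf F+\mathbf F^\#)$, as in Theorem 1. $\blacksquare$
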